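# Maximin Shares of Goods for Many Agents: Upper Quotas Are Asymptotically Free, Lower Quotas Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ agents with additive valuations over indivisible goods. The goods are partitioned into categories, and quotas restrict how many goods each agent receives from each category. Kinoshita and Igarashi asked whether lower quotas strictly worsen the best possible approximation of the *maximin share (MMS)*. We show that they do for every sufficiently large $n$.

With upper quotas only, we prove that a $(1-\varepsilon)$-MMS allocation exists whenever $n\ge n_0(\varepsilon)$, regardless of the number of categories and their quotas. The previous guarantees for this model tend to $1/2$ as $n$ grows. Our proof establishes existence and does not provide an efficient algorithm. With lower quotas, we construct instances that admit no approximation better than $24/25+O(n^{-1/2})$. They have two valuation types, two categories with lower quota one, and one unconstrained category.

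## 1 Introduction

The maximin share [2] of an agent is the value she can secure by partitioning the goods into $n$ bundles and taking the worst one. An allocation giving every agent her MMS need not exist [8, 16], so one looks for the largest fraction of it that can be guaranteed. Without constraints, this question has recently been settled for many agents. Lin et al. [17] and Feige and Grinberg [6] independently proved that the optimal fraction tends to $1$ as $n$ grows.

Many applications have both a large number of agents and restrictions on bundles. A reviewer can handle only a few papers from each area, and a project needs at least one employee with each skill. Such restrictions are modeled by *upper* and *lower quotas* on categories of items. Upper quotas alone are known as *cardinality constraints* [1, 13], and Kinoshita and Igarashi [15] initiated the study of MMS with both kinds.

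For arbitrarily many categories, the known guarantees tend to $1/2$ with or without lower quotas [13, 15]. The known impossibility bounds come from unconstrained instances. Kinoshita and Igarashi therefore left two questions open: whether categories and quotas change the best approximation ratio, and whether lower quotas in particular decrease it.

### 1.1 Our Contribution

We answer both questions for additive goods and sufficiently many agents. The two kinds of quotas behave differently.

Under upper quotas, the optimal ratio tends to $1$, uniformly over the number of categories and their quotas (Theorem 2). Under lower quotas, a loss of about $4\%$ persists for all large $n$ (Theorem 1). Hence lower quotas strictly decrease the optimal ratio for every sufficiently large $n$, compared with both the unconstrained setting and cardinality constraints.

*Table 1: The optimal MMS ratio for additive goods as $n\to\infty$, with any number of categories.*

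| Quotas | Previously known | This paper |
|---|---|---|
| None | $1$ [6, 17] | |
| Upper only | between $1/2$ [13] and $1$ | $1$ (Thm. 2) |
| Lower and upper | between $1/2$ [15] and $1$ | at most $24/25$ (Thm. 1) |

The number $n_0(\varepsilon)$ produced by our proof is very large. The separation concerns each large $n$, and does not separate the infima of the ratios over all $n$.

### 1.2 Related Work

**Quotas in Fair Division.** Biswas and Barman [1] obtained $1/3$-MMS allocations under cardinality constraints. Hummel and Hetland [13] improved the ratio to $n/(2n-1)$ in polynomial time and to $\sqrt n/(2\sqrt n-1)$ existentially, and obtained $2/3$ for one category. Hummel [12] proved $n/(2n-1)$ for hereditary set systems. With both kinds of quotas, Kinoshita and Igarashi [15] obtained $n/(2n-1)$ in general and $2n/(3n-1)$ for one category.

**Unconstrained MMS Approximation and Inapproximability.** A ratio of $7/9$ is attainable for every $n$ [11]. The ratio is at most $39/40$ for three agents [8] and at most $20/21$ for four [5]. For large $n$, the strongest impossibility bound is $1-\Omega(1/\log n)$ [7]. Like the constructions in [7, 8], ours sets two types of agents against each other. The use of lower quotas to keep the loss constant is new.

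**Related Techniques.** From [6, 17] we take two ideas. One is to balance the demands of most agents against the MMS partition of a reference agent. The other is to serve the few remaining agents by an averaging argument. We also use lattice arguments in the style of hypergraph matching [14], an energy argument as in the regularity lemma [19], and the grouping of items by value from [18]. Our treatment of frequent and infrequent categories is related to scheduling with bag constraints [9].

## 2 Preliminaries

An instance consists of a set $N$ of $n$ agents, a set $M$ of goods, additive valuations $v_i\ge0$, and a partition of $M$ into categories. Each category $C$ has integer quotas with $q_C^-n\le|C|\le q_C^+n$. A bundle $B$ is *feasible* if $q_C^-\le|B\cap C|\le q_C^+$ for every $C$. A *feasible allocation* is a partition of $M$ into $n$ feasible bundles, one per agent. The MMS of agent $i$ is

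$$\mu_i=\max\Big\{\min_j v_i(P_j)\ \Big|\ (P_1,\dots,P_n)\text{ is a feasible allocation}\Big\}.$$

A feasible allocation is *$\alpha$-MMS* if every agent $i$ receives value at least $\alpha\mu_i$.

An instance has *upper quotas only* if every $q_C^-$ is $0$, and *lower quotas only* if every $q_C^+$ is $|C|$. Let $\alpha_n^{\rm up}$ and $\alpha_n^{\rm low}$ be the suprema of the ratios $\alpha\le1$ attainable in all $n$-agent instances of the respective class.

**Lemma 1.** *Suppose that there are upper quotas only. Let $v$ be a valuation and $\theta>0$.*

*(a) Any $n$ disjoint feasible bundles extend to a feasible allocation.*

*(b) Let $u$ be the additive valuation with $u(g)=\min\{v(g),\theta\}$. If $B$ and $W$ are disjoint and feasible, then $B\cup W$ has a feasible subset containing $B$ that is worth at least $v(B)+u(W)-|B|\theta$.*

*(c) A union of $x$ feasible bundles whose items are worth at most $\theta$ can be partitioned into $x$ feasible bundles whose values differ by at most $\theta$.*

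*Proof.* Part (a) follows from $|C|\le q_C^+n$. For (b), it suffices to remove at most $|B|$ items of $W$.

For (c), we follow [1]. Deal out each category in rounds of $x$ items, padding the last round with worthless items. In each round, give more valuable items to currently less valuable bundles. All differences remain at most $\theta$. ∎

An instance is *ordered* if all agents rank the items within each category in the same order. Sorting each agent's values within each category gives an ordered instance. Every feasible allocation of it can be converted into one of the original instance in which no agent loses value [13, Theorem 3].

**Lemma 2.** *To prove an $\alpha$-MMS guarantee, it suffices to give every agent value at least $\alpha$ in ordered instances where every agent has a feasible allocation into bundles worth exactly $1$ to her.*

*Proof.* If all MMS values are zero, there is nothing to prove. Otherwise, give each agent with MMS zero the valuation of an agent with positive MMS. Scale every MMS to $1$, and decrease item values until each bundle of an MMS partition is worth exactly $1$. Then sort within categories. ∎

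We use two further classical results.

- **Hoffman's bound [10].** For each matrix $A$ there is a constant $c$ with the following property. Whenever $\{z:Az\le b\}$ is nonempty, every point $y$ is within distance $c\,\|(Ay-b)^+\|$ of it.
- **Edmonds' theorem [4].** Let $F$ be monotone and submodular with $F(\emptyset)=0$. Let $w\ge0$ satisfy $\sum_{a\in\mathcal A}w_a\le F(\mathcal A)$ for all $\mathcal A$. Then $w$ is dominated by a convex combination of the vectors of marginal values of $F$ along orderings of the ground set.

## 3 Main results

Our first theorem, proved in Section 4, shows that lower quotas cause a loss that does not vanish.

**Theorem 1.** *For every sufficiently large $n$, there is an instance of goods with $n$ agents and lower quotas only in which every feasible allocation gives some agent at most $24/25+O(n^{-1/2})$ times her MMS. The instance has two valuation types and three categories, with lower quotas $1$, $1$ and $0$.*

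Our second theorem, proved in Section 5 and Appendix A, shows that upper quotas never do so.

**Theorem 2.** *For every $\varepsilon>0$ there is $n_0$ such that every instance of goods with $n\ge n_0$ agents and upper quotas only admits a $(1-\varepsilon)$-MMS allocation. The number $n_0$ depends only on $\varepsilon$.*

**Corollary 1.** *We have $\lim_n\alpha_n^{\rm up}=1$ and $\limsup_n\alpha_n^{\rm low}\le24/25$. In particular, $\alpha_n^{\rm low}<\alpha_n^{\rm up}$ for all sufficiently large $n$.*

## 4 A constant loss under lower quotas

### 4.1 Overview of Our Construction

The main goods are one short of what the agents need. Each agent can fill this gap in her own partition by collecting many tiny goods, called *tokens*, in a single bundle. Agents of the other type consider those tokens worthless, but need them to meet a lower quota. When both types are numerous, nobody can collect enough tokens.

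Write $n=3\ell-2+e$ with $e\in\{0,1,2\}$. There are $\lfloor n/2\rfloor$ agents of type 1 and $\lceil n/2\rceil$ of type 2. Categories $C_1$ and $C_2$ have lower quota $1$, and $C_0$ has lower quota $0$. The weights in the table serve only in the analysis.

| Good | Category | Copies | Value to type 1 | Value to type 2 | Weight |
|---|---|---|---|---|---|
| $a$ | $C_1$ | $3\ell$ | $7$ | $6$ | $1$ |
| $b$ | $C_2$ | $3\ell$ | $6$ | $7$ | $1$ |
| token $t_1$ | $C_1$ | $2\ell-2+e$ | $2/(\ell-1)$ | $0$ | $0$ |
| token $t_2$ | $C_2$ | $2\ell-2+e$ | $0$ | $2/(\ell-1)$ | $0$ |
| $y$ | $C_0$ | $2\ell-3$ | $18$ | $18$ | $3$ |
| $z$ | $C_0$ | $e$ | $25$ | $25$ | $4$ |

### 4.2 Proof of Theorem 1

An agent of type 1 can form the following feasible allocation:

- $2\ell-3$ bundles $\{a,y,t_2\}$;
- $\ell$ bundles $\{a,b,b,b\}$;
- $e$ bundles $\{z,t_1,t_2\}$;
- one bundle consisting of $\{a,a,a,t_2\}$ and $2\ell-2$ tokens $t_1$.

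Each bundle is worth at least $25$ to her. By symmetry, $\mu_i\ge25$ for all agents.

Suppose that a feasible allocation gives everyone at least $24+\eta$, where $0<\eta\le1$. Call an agent *exceptional* if her tokens are worth at least $\eta$ to her. All tokens together are worth at most $5$ to either type, so at most $10/\eta$ agents are exceptional.

Apart from tokens, a bundle of weight at most $3$ is worth at most $21$. Thus every non-exceptional agent receives weight at least $4$. The total weight is $4n-1$, which has two consequences.

First, some agent receives weight at most $3$. The two types are symmetric for the rest of the argument, so assume that she has type 1. Her tokens are worth at least $3+\eta$, so she holds at least $(3+\eta)(\ell-1)/2$ tokens $t_1$. At most $(1-\eta)\ell/2+O(1)$ of these tokens remain for the others.

Second, the agents who are exceptional or receive weight above $4$ hold total weight $O(1/\eta)$. Hence $2\ell-O(1/\eta)$ non-exceptional agents receive, apart from tokens, exactly one $y$ and one good of weight $1$. At most $\lceil n/2\rceil$ of them have type 1, so at least $\ell/2-O(1/\eta)$ have type 2.

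Each of these type-2 agents must hold $b$, because $\{a,y\}$ is worth only $24$ to her. She therefore needs a token $t_1$ to meet the lower quota of $C_1$. It follows that

$$\ell/2-O(1/\eta)\le(1-\eta)\ell/2+O(1),$$

and so $\eta=O(n^{-1/2})$. ∎

## 5 $(1-\varepsilon)$-MMS allocations under upper quotas

### 5.1 An Existing Approach without Quotas

The proof of Lin et al. [17] first reduces to a common ranking of all goods. A demand for a good can then be met by any higher-ranked good, so only the demands on prefixes of the ranking matter.

Under quotas, only the rankings within categories can be aligned. Different agents may value entirely different categories, and replacing a good by a better one may violate a quota. We therefore work with arbitrary sets of interchangeable goods instead of prefixes.

### 5.2 Overview of Our Construction

We decompose each agent's partition into boundedly many *boxes*. Within a box, valuable goods can be recombined freely. An agent who selects a box demands one good from each of several sets, called *slots*, and Hall's theorem decides whether all demands can be met.

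If boxes are selected at random, Hall's condition can fail only near a bounded number of tight sets, called *blocks*. We balance the demands on the blocks exactly, using the partition of one reference agent. Her partition may contain rare kinds of bundles that are indispensable for this balance. Appendix A reproduces them using many different agents.

From now on, we assume the setting of Lemma 2 with upper quotas only. In particular, $v_i(M)=n$ and every item is worth at most $1$. Fix $\varepsilon\in(0,1/100)$ and let $n$ be large. Asymptotic notation depends only on $\varepsilon$.

A feasible bundle is *acceptable* to an agent if it is worth at least $1-30\varepsilon$ to her. By Lemma 1(a), it suffices to find disjoint acceptable bundles for all agents.

### 5.3 Boxes and Slots

A *transversal* of a family of disjoint sets contains one item from each. A *box* of size $x$ is a family of disjoint $x$-element sets, called its *sides*, all of whose transversals are feasible. A box may have no sides.

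**Lemma 3.** *Given $x$ disjoint feasible bundles written as ordered $k$-tuples, their items can be arranged into boxes with $k$ sides and total size $x$, so that the $j$-th sides consist of $j$-th coordinates. The number of boxes is bounded by a function of $k$.*

*Proof.* We allow some coordinates to be *fixed*. This means that all tuples have the same categories in those coordinates, and that these categories occur in no other coordinate. We use induction on the number of remaining, *free*, coordinates. If there are none, one box suffices.

Put $t=4k^2$. As long as possible, remove a batch of $t$ tuples whose sets of free categories are pairwise disjoint. Then some set of at most $kt$ free categories meets every remaining tuple. Classify the remaining tuples by one such category and the coordinates where it occurs. Each class has more fixed coordinates, so induction applies.

Let $y$ be the number of removed tuples. Each free category has at most $ky/t$ items in them. Greedily merge these categories into at most $t+1$ groups with at most $2ky/t$ items each.

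Now rebuild the tuples one free coordinate at a time, never placing two free items from one group in the same tuple. Each partial tuple conflicts with at most $y/2$ items, and each item conflicts with at most $y/2$ partial tuples. Hence a perfect matching exists at every step.

The new tuples with a given sequence of groups form a box. Indeed, a transversal has the original counts in the fixed categories and at most one item in any other category. ∎

**Lemma 4.** *Let $f$ satisfy $0<f(\lambda)\le\varepsilon^4\lambda$. There is a finite set of thresholds, depending only on $\varepsilon$ and $f$, with the following property. Let $P_1,\dots,P_x$ be disjoint feasible bundles with values in $[\mu,2]$ under a valuation $v$. Then there are a threshold $\lambda$ and boxes of total size $x$ such that, with $\theta=f(\lambda)$:*

*(i) The number of boxes is bounded in terms of $\varepsilon$ and $\lambda$. Each has at most $3/\lambda$ sides, whose items are worth at least $\lambda$.*

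*(ii) Each box $a$, of size $x_a$, has a demand $s_a\in\varepsilon\mathbb Z\cap[0,3]$ and a filler $Z_a$. The filler is a union of $x_a$ feasible bundles, its items are worth at most $\theta$, and $v(Z_a)\ge s_ax_a$. All sides and fillers are disjoint subsets of $\bigcup_jP_j$.*

*(iii) Every transversal of box $a$ is worth at least $\mu-s_a-10\varepsilon$.*

*Suppose in addition that some items worth more than $\varepsilon$ carry labels from a bounded set. Then each side can be required to be uniformly labeled or unlabeled, and each transversal to have the same label counts as some $P_j$. The bound in (i) then also depends on the number of labels.*

*Proof.* For each bundle, choose an integer $r\in[1,\lceil2/\varepsilon\rceil]$ such that its items with values in $(\varepsilon^{r+1},\varepsilon^r]$ are worth at most $\varepsilon$ in total. Delete those items. This leaves at most $2\varepsilon^{-r}$ *high* items, worth more than $\varepsilon^r$ each, and a *low* part. Group the bundles by $r$ and by the value of the low part rounded down to a multiple of $\varepsilon$.

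Set $\lambda_1=\varepsilon^{\lceil2/\varepsilon\rceil}$ and $\lambda_{j+1}=f(\lambda_j)$. For a group of $y$ bundles, at most $2/\varepsilon$ of the intervals $(\lambda_{j+1},\lambda_j)$ contain low items of total value above $\varepsilon y$. The number of groups is bounded in terms of $\varepsilon$. Hence some $j$, bounded in terms of $\varepsilon$, works for all groups. Put $\lambda=\lambda_j$ and delete the low items with values in $(\theta,\lambda)$.

Redistribute the low items within each group by Lemma 1(c), and merge them with the high items by Lemma 1(b). The resulting feasible bundles have values in $[\mu-6\varepsilon,3]$. Each of their items is worth at least $\lambda$ or at most $\theta$.

The demand of a bundle is the value of its items of the second kind, rounded down to a multiple of $\varepsilon$. The level of an item $g$ of the first kind is $\lfloor v(g)/(\varepsilon\lambda)\rfloor$. Classify the bundles by their demand and their multiset of (level, label) pairs. Apply Lemma 3 to the items of the first kind in each class, and give each box the other items of $x_a$ bundles as its filler.

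The two roundings lose at most $4\varepsilon$. Labeled items are high, so they are not moved before Lemma 3 is applied. ∎

The next lemma converts a filler into slots. A slot $\Sigma$ places *load* $1/|\Sigma|$ on each of its items.

**Lemma 5.** *Let $Z$ be a union of $x\ge n^{1/2}$ feasible bundles whose items are worth at most $\varepsilon^4$, and let $v(Z)\ge sx$ with $s\le3$. There is a random family of disjoint slots in $Z$, each of size $r=\lfloor n^{1/10}\rfloor$, such that:*

*(i) Every transversal is feasible and worth at least $s-8\varepsilon$.*

*(ii) The expected load on each item is at most $(1-\varepsilon)/x$.*

*Proof.* We may assume $s>0$ and, after scaling values down, $v(Z)=sx$. Split each $Z\cap C$ into at most $q_C^+$ *columns* of at most $x$ items, and sort each column by decreasing value. The first $r^2$ items form its head, and the rest form its tail. For each $j\le r^2$, form a sorted list of the $j$-th items of all columns.

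Cut each tail and each list into consecutive chunks of $r$ items, discarding an incomplete last chunk. The *worth* of a chunk is its least item value, which is at least the value of every later item. The first $r$ items of a tail are worth at most $1/r$ times the head of that column. Therefore

$$r\sum\text{worth}\ \ge\ (1-1/r)sx-r^3.$$

Put $p=(1-2\varepsilon)r/x$. Select each head chunk independently with probability $p$. Independently in each column, select at most one tail chunk, each with probability $p$. The selected worth has mean at least $s-6\varepsilon-o(1)$ and variance at most $3\varepsilon^4$.

Discard every selected chunk that shares a column with another selected head chunk. Given that a chunk is selected, this happens with probability at most $r^3p=o(1)$. The remaining chunks meet disjoint sets of columns, so their transversals are feasible.

By Chebyshev's and Markov's inequalities, the remaining worth is at least $s-8\varepsilon$ with probability at least $1-\varepsilon$. Conditioning on this event gives (i) and (ii). ∎

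### 5.4 Blocks

Apply Lemma 4 to every agent's partition with $\mu=1$. The function $f$ is specified in Appendix A. Some threshold $\lambda$ is shared by $\Omega(n)$ agents. Let $L$ bound their number of boxes, and put $k=\lfloor3/\lambda\rfloor$, $d=kL$ and $h=8d+6$.

For each of these agents, one of the values $\alpha=h^{-j}/30$ with $1\le j\le L+1$ is such that none of her box sizes lies strictly between $n^{1-h\alpha}$ and $n^{1-\alpha}$. Call a box, and each of its sides, *large* if its size is at least $n^{1-\alpha}$, and *small* otherwise.

By the pigeonhole principle, there is a set $G$ of $\rho n$ agents, with $\rho=\Omega(1)$, who share $\lambda$, $\alpha$ and the same list of boxes. The list records each box's demand, its number of sides, and whether it is large. We write $x_a^i$, $Z_a^i$ and $S_c^i$ for the sizes, fillers and sides of agent $i$.

For $X\subseteq M$, let $m_i(X)$ count the items of $X$ that lie in no side of agent $i$. Define

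$$Q_i(X)=\sum_{c\text{ large}}\frac{|S_c^i\cap X|^2}{|S_c^i|}\quad(i\in G),$$

$$\varphi(X)=\frac1{|G|}\sum_{i\in G}\big(|X|-Q_i(X)\big)+\frac1n\sum_{i\in N}m_i(X).$$

Note that $|X|-Q_i(X)$ equals the number of items of $X$ outside her large sides, plus $\sum_{S}|S\cap X|\,|S\setminus X|/|S|$ taken over those sides. Thus $\varphi$ is the sum of a nonnegative additive function and a weighted cut function. In particular,

$$\varphi(X\setminus Y)\le\varphi(X)+\varphi(Y),\qquad\varphi(Y)\le2|Y|.\tag{1}$$

**Lemma 6.** *There are $\delta\in[n^{-h\alpha},n^{-6\alpha}]$ and a partition $T_0,T_1,\dots,T_p$ of $M$, with $p\le2d$, such that the following hold for $\Delta=\delta n^{4\alpha}$.*

*(B1) $\varphi(T_t)=O(\delta n)$ for $t\ge1$.*

*(B2) If $g\in T_t$ and $t\ge1$, then at least half of the agents in $G$ have a large side $S\ni g$ with $|S\cap T_t|\ge3|S|/4$.*

*(B3) If $X\subseteq T_t$ and $\varphi(X)\le\Delta n/2$, then either $|X|\le2\Delta n$, or $t\ge1$ and $|T_t\setminus X|\le2\Delta n$.*

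*Proof.* Call a nonempty set $Y$ a *$\xi$-block* if $\varphi(Y)\le\min\{\xi n,|Y|/2\}$. The average of $Q_i(Y)$ over $G$ is then at least $|Y|/2$. This implies $|Y|\ge n^{1-\alpha}/2$. It also implies that the average of $\sum_{c\text{ large}}|S_c^i\cap Y|/|S_c^i|$ is at least $1/2$. Hence there are at most $2d$ disjoint $\xi$-blocks.

The maximum number of disjoint $\xi$-blocks is nondecreasing in $\xi$. It therefore takes the same value $p$ at two consecutive numbers $\delta,\Delta$ of the sequence $n^{(4j-h)\alpha}$, $0\le j\le2d+1$.

Take $p$ disjoint $\delta$-blocks. For an item $g$ in one of them, say $Y$, average the ratio $|S\cap Y|/|S|$ over $G$. Here $S$ is the agent's large side containing $g$, and the ratio is zero if she has none. Since $\varphi(Y)\le\delta n$, this average is below $9/10$ for at most $10\delta n$ items. Remove those items from $Y$.

Call the resulting sets $T_1,\dots,T_p$, and let $T_0$ be their complement. Property (B1) follows from (1). The removal changes each ratio by $o(1)$, which gives (B2).

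Finally, each $T_t$ with $t\ge1$ is a $\Delta$-block. If (B3) failed for $t=0$, then $X$ would be a further $\Delta$-block. If it failed for $t\ge1$, then $X$ and $T_t\setminus X$ would both be $\Delta$-blocks, by (1). Either case contradicts the choice of $p$. ∎

We call $T_1,\dots,T_p$ the *blocks*, and their items *tight*. There are $O(n)$ tight items, by (B1).

The *home* of a large side $S$ of an agent in $G$ is an index $t\ge0$ maximizing $|S\cap T_t|$. The items of $S\cap T_t$ are *home items*, and the other items of $S$ are *strays*. The number of strays in $S$ is

$$O\Big(\sum_{t\ge1}|S\cap T_t|\,|S\setminus T_t|/|S|\Big).$$

To see this, note that if the home is $0$, no block holds more than half of $S$. Otherwise, the home holds at least $|S|/(p+1)$ items of $S$.

By (B1), an agent of $G$ thus has on average $O(\delta n)$ strays and $O(\delta n)$ tight items outside her large sides. By Markov's inequality and the pigeonhole principle, there is a set $G_0\subseteq G$ of $\Omega(n)$ agents who all satisfy these two bounds and who agree on the home of every large side.

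The following lemma handles the small boxes and the strays. It is proved in Appendix A.

**Lemma 7.** *For a suitable $f$, there are a reference agent $i^*\in G_0$, a set $U\subseteq M$, and disjoint subsets of $U$ assigned to distinct agents, such that:*

*(R1) Exactly $\sum_{a\text{ small}}x_a^{i^*}$ agents, called finished, receive acceptable bundles.*

*(R2) For each large side $c$ and each $t$ other than its home, exactly $|S_c^{i^*}\cap T_t|$ further agents $j\in G_0$ receive a single item of $S_c^j\cap T_t$.*

*(R3) For $t\ge1$, $|T_t\setminus U|$ is at least the number of home items of $i^*$ in $T_t$.*

*(R4) Every unfinished agent $i$ has $v_i(U)=O(\delta n)$.*

### 5.5 Proof of Theorem 2

Apply Lemma 7. We give each unfinished agent a family of slots, each contained in a single set $T_t\setminus U$. We then show that all slots have distinct representatives. By (R4), only $O(\delta n)$ items of her sides lie in $U$.

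The *signature* of a choice of side slots is $(1,m_1,\dots,m_p)$, where $m_t$ counts the slots in $T_t$. For a large box $a$ of $i^*$, let $\sigma_a$ be the signature obtained by placing each side in its home. Put

$$b=\sum_{a\text{ large}}x_a^{i^*}\sigma_a.$$

Then $b_0$ is the number of unfinished agents, and $b=(n,|T_1|,\dots,|T_p|)+O(\delta n)$.

Set aside a *buffer* $B\subseteq G_0$ of $\lceil\delta n^{1+2\alpha}\rceil$ unfinished agents that includes all agents from (R2). The other unfinished agents are *regular*.

**Random Slots.** Independently, each regular agent $i$ draws a box $a$ with probability $x_a^i/n$. The box is *usable* if all of the following hold:

- its size is at least $n^{1/2}$;
- it is large, in case $i\in G$;
- its filler is still worth at least $(s_a-\varepsilon)x_a^i$ after deleting $U$ and all tight items.

If the box is usable, she draws slots from the reduced filler by Lemma 5.

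For each side $S$ of the drawn box, she also draws a uniformly random item. If it lies in $T_t\setminus U$, her slot for this side is $\Sigma=(S\cap T_t)\setminus U$. For $i\notin G$, this slot is *valid* if $|\Sigma|\ge n^{1/2}$. For $i\in G$, it is valid if $S$ is large, $t$ is its home, and $|\Sigma|\ge|S|/2$. Invalid slots are ignored. The valid side slots of regular agents in $G$ are called *core* slots.

The agent *fails* if her box is unusable or some side yields no valid slot. By (B1), (R4) and the bound on strays, the expected number of failures is $O(\delta n)$.

Each possible side slot $\Sigma$ is drawn with probability $|\Sigma|/n$. Hence the expected load of the non-core slots on an item $g$ is at most

$$\bar\ell(g)=\frac1n\Big(\#\{i\notin G:g\text{ lies in a side of }i\}+(1-\varepsilon)\sum_{i\in N}m_i(\{g\})\Big)\le1-\varepsilon\rho.\tag{2}$$

The Chernoff–Hoeffding bounds and a union bound show that, with probability $1-o(1)$:

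- **(C1)** There are $O(\delta n)$ failures, and the signatures of the other regular agents sum to $(1-|B|/n)\,b+O(\delta n)$.
- **(C2)** Each tight item outside $U$ lies in $\Omega(n^{1-\alpha})$ core slots.
- **(C3)** For each pair of items $g,g'$, the sum of $|\Sigma|^{-2}$ over the core slots containing both is within $n^{-4/3}$ of its mean.

The mean in (C1) follows from $\frac1n\sum_im_i(T_t)=O(\delta n)$, and the mean in (C2) follows from (B2). In (C3), each term is at most $4n^{2\alpha-2}$, and only polynomially many pairs occur in sides.

**Exact Balancing.** Let $\Lambda$ be the lattice generated by the vectors $\sigma_a$, and let $V$ be its span. Let $y$ count the successful regular agents by signature, and let $A$ be the matrix whose columns are the possible signatures. There are only boundedly many possibilities for $A$ and $\Lambda$.

By (C1), $Ay$ is within $O(\delta n)$ of $V$. Hoffman's bound gives a vector $y'$ with $0\le y'\le y$, $Ay'\in V$ and $\|y-y'\|=O(\delta n)$.

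The rational cone $\{z\ge0:Az\in V\}$ has finitely many integer generators, which can be scaled so that $A$ maps them into $\Lambda$. Express $y'$ in these generators and round the coefficients down. This shows that after dropping $O(\delta n)$ successful agents, the remaining signatures sum to an element of $\Lambda$.

Call the failed and dropped agents *flexible*, and discard their slots. We now give each of them new slots whose signature is dominated by some $\sigma_a$.

Split the boxes of $i^*$ into $n$ disjoint transversals, and extend these to a feasible allocation by Lemma 1(a). Delete $U$ and all tight items that are not home items of $i^*$. The block counts of every remaining bundle are dominated by some $\sigma_a$. To a flexible agent, these $n$ bundles are worth $n-O(\delta n)$ in total.

From each bundle, repeatedly cut out a minimal subset worth at least $1-\varepsilon$ to her. Each such subset is worth less than $2$, and the remainders total less than $(1-\varepsilon)n$. We thus obtain at least $\varepsilon n/3$ disjoint subsets. Delete their tight items worth at most $\varepsilon/k$, which loses at most $\varepsilon$ per subset.

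Apply Lemma 4 to these subsets with accuracy $\varepsilon/k$, labeling tight items by their blocks. Its largest box has size $\Omega(n)$. The agent takes its sides as slots and draws slots from its filler by Lemma 5. Her expected load on any item is $O(1/n)$. We *charge* her a signature $\sigma_a$ dominating her actual one.

The difference between $b$ and the total signature charged to the regular agents now lies in $\Lambda$. It equals $(|B|/n)\,b+O(\delta n)$. It can therefore be written as $\sum_az_a\sigma_a$ with integers

$$z_a=|B|\,x_a^{i^*}/n+O(\delta n)=\Omega(\delta n^{1+\alpha}).$$

The first coordinate gives $\sum_az_a=|B|$.

Assign $z_a$ buffer agents to each large box $a$, including all agents who received an item of one of its sides in (R2). This is possible because there are only $O(\delta n)$ such agents.

A buffer agent's side slots are the home parts of her sides with $U$ deleted. If she already holds an item of a side, she omits that side. Her box is usable, and she draws filler slots as above. Her expected load on any item is $O(n^{\alpha-1})$.

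The number of slots in a block $T_t$ is now at most $b_t$ minus the number of omitted sides with home $t$. This is exactly the number of home items of $i^*$ in $T_t$. By (R3),

$$\#\{\text{slots contained in }T_t\}\le|T_t\setminus U|\qquad(t\ge1).\tag{3}$$

**Overloaded Items.** Non-core slots were drawn in two stages: first by regular agents, and then by flexible and buffer agents. Let $E$ be the set of items whose non-core load exceeds its conditional mean by more than $\delta$ in either stage.

Within a stage, agents contribute independently, and each contributes $O(n^{-1/10})$ to an item. Since $\delta\ge n^{-1/30}$, an item belongs to $E$ with probability $\exp(-n^{\Omega(1)})$. Recall that $v_i(M)=n$. By Markov's inequality, with probability $1-o(1)$ we have $v_i(E)\le1/n$ for all agents, however many items there are.

Fix an outcome with this property and (C1)–(C3). Then $E$ contains no side item and no tight item. Delete all filler slots meeting $E$, which costs each agent at most $1/n$. Every item of a remaining slot satisfies

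$$\text{non-core load on }g\ \le\ \bar\ell(g)+O(\delta n^{3\alpha}).\tag{4}$$

**Hall's Condition.** Suppose that a set $X\subseteq T_t\setminus(U\cup E)$ contains more than $|X|$ slots. The number of non-core slots inside $X$ is at most their total load on $X$.

There are $O(n)$ core slots, and $\sum_{g\in X}\bar\ell(g)\le(1-\varepsilon)|X|+O(n)$. Hence (4) implies $|X|=O(n)$. By (2) and (4), $X$ must contain a core slot, so

$$|X|\ge n^{1-\alpha}/2>2\Delta n.$$

The number of core slots inside $X$ is at most $\sum_\Sigma|\Sigma\cap X|^2/|\Sigma|^2$, summed over core slots. A possible core slot $\Sigma\subseteq S$ contributes to the mean of this sum

$$\frac{|\Sigma\cap X|^2}{n|\Sigma|}\le\frac1n\Big(\frac{|S\cap X|^2}{|S|}+|S\setminus\Sigma|\Big).$$

By (C3) and the bound on strays, $X$ contains at most $\frac1n\sum_{i\in G}Q_i(X)+O(\delta n)$ core slots.

Add the bound (4), and use $m_i(X)\le|X|-Q_i(X)$ for $i\in G$. The total number of slots inside $X$ is at most

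$$|X|-\frac{\varepsilon\rho}{2}\,\varphi(X)+O(\delta n^{1+3\alpha}).$$

Thus $\varphi(X)\le\Delta n/2$. By (B3), we have $t\ge1$ and $|T_t\setminus X|\le2\Delta n$.

By (3), $X$ misses some item of $T_t\setminus U$. By (C2), this item still lies in $\Omega(n^{1-\alpha})$ slots after the flexible agents' slots were discarded. None of these slots is inside $X$. So $X$ contains at most

$$|T_t\setminus U|-\Omega(n^{1-\alpha})\le|X|$$

slots, a contradiction.

Hall's theorem now gives distinct representatives for all slots. Every unfinished agent receives a transversal of a box and a feasible set of filler items. By Lemmas 1(b), 4 and 5, their union contains an acceptable bundle. Replacing $\varepsilon$ by $\varepsilon/30$ completes the proof. ∎

## 6 Discussion

The proof of Theorem 2 relies on the fact that subsets of feasible bundles are feasible. A bundle that is worth a lot to another agent can then be shrunk and given to her, while any other bundle does little harm. Theorem 1 shows how this fails under lower quotas: a bundle can be worthless to others and still consume goods that many of them need.

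The asymptotic ratio under lower quotas lies between $1/2$ and $24/25$, and its value remains open. So does the asymptotic ratio for a single category with a lower quota. For upper quotas, it would be interesting to obtain an efficient algorithm and a good rate of convergence, and to treat chores and general matroid constraints.

## A Proof of Lemma 7

For every large side $c$ and every $t$ other than its home, regard $S_c^i\cap T_t$ as the only side of an additional *stray box*. Forget the large boxes. All agents in $G_0$ now have the same bounded list of small and stray boxes, each of size $O(\delta n)$. We will reproduce the boxes of one agent, using a different agent for each bundle. There are far more agents than bundles.

The constants below depend only on $\varepsilon$ and $\lambda$. We first fix $D,\eta,\beta,\omega$, then a sufficiently small $\gamma>0$, then $K$ and $\tau$, and finally a sufficiently small $\theta\le\varepsilon^4\lambda$. The last choice defines $f(\lambda)=\theta$. Constants hidden in $O(\gamma)$ do not depend on $\gamma$ or $\theta$, and those in $O(\sqrt\theta)$ do not depend on $\theta$.

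### A.1 A Uniform Set of Agents

Restrict attention to a $1/\operatorname{polylog}n$ fraction of $G_0$ on which the box sizes nearly agree. Precisely, each box is either empty for all these agents, and is then dropped, or has sizes in $[(1-1/\log n)x_a,\,x_a]$ for an integer $x_a$. Number the boxes so that $x_1\ge x_2\ge\cdots$. Write $a(c)$ for the box of side $c$.

For a nonempty set $A$ of these agents, let $\pi_c^A(g)$ be the fraction of $A$ with $g\in S_c^i$. Put

$$\Phi(A)=\sum_c\|\pi_c^A\|_2^2/x_{a(c)}=O(1).$$

Choose a set $\Gamma$ maximizing $|A|\exp(\Phi(A)\sqrt{\log n})$, and write $\pi_c=\pi_c^\Gamma$. Then $|\Gamma|=n^{1-o(1)}$, so any $O(\delta n)$ agents form an $o(1)$ fraction of $\Gamma$.

**Lemma 8.** *Let $c$ be a side of box $a$.*

*(U1) Every nonempty $A\subseteq\Gamma$ satisfies $\frac{|A|}{|\Gamma|}\|\pi_c^A-\pi_c\|_2^2\le x_a/\sqrt{\log n}$.*

*(U2) If $|Y|=O(x_a)$, then all but $o(|\Gamma|)$ agents of $\Gamma$ satisfy $|S_c^i\cap Y|=\sum_{g\in Y}\pi_c(g)+o(x_a)$.*

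*Proof.* Put $q=|A|/|\Gamma|$. We may assume $q<1$. By maximality, $\Phi(A)\le\Phi(\Gamma)+\log(1/q)/\sqrt{\log n}$, and similarly for $\Gamma\setminus A$. Hence

$$q\,\Phi(A)+(1-q)\,\Phi(\Gamma\setminus A)-\Phi(\Gamma)\le1/\sqrt{\log n}.$$

By the variance identity, the left side is at least $q\|\pi_c^A-\pi_c\|_2^2/x_a$. This proves (U1).

For (U2), consider the agents whose count exceeds the mean by more than $x_a(\log n)^{-1/8}$. Applying (U1) and the Cauchy–Schwarz inequality to this set shows that it has size $o(|\Gamma|)$. The same holds for counts below the mean. ∎

Let $H_a$ be the set of items with $\pi_c(g)\ge\gamma$ for a side $c$ of some box $a'\ge a$. Then $|H_a|=O(x_a/\gamma)$. Let $H$ be the union of $H_1$ and the blocks. A tight item is worth at least $\lambda$ to half of $G$. Any other item of $H$ is worth at least $\lambda$ to a $\gamma$ fraction of $\Gamma$.

### A.2 Types, Colors and the Reference Agent

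**Filler Types.** A small box $a$ is *heavy* for agent $i$ if $v_i(Z_a^i\cap H)>\varepsilon x_a^i$. All other small boxes, and all stray boxes, are *light*.

For each category $C$, deal the items of $C\setminus H$ cyclically, in their common order, into $q_C^+$ *chains*. Put $u_i(g)=\min\{v_i(g),\theta\}$. Let $F_i(r)$ be the total $u_i$-value of the first $r$ items of all chains. This function is concave and nondecreasing. It bounds the $u_i$-value of any union of $r$ feasible bundles outside $H$. Thus every set $\mathcal A$ of small boxes satisfies

$$\sum_{a\in\mathcal A}v_i(Z_a^i\setminus H)\le F_i\Big(\sum_{a\in\mathcal A}x_a\Big).$$

An ordering of the small boxes assigns to each box $a$ an interval of $x_a$ consecutive positions in every chain. By Edmonds' theorem, some distribution over orderings gives each box expected $u_i$-value at least $v_i(Z_a^i\setminus H)$.

Multiply the probabilities by $1-\varepsilon$ and round them up to multiples of $\varepsilon/L!$. Their sum remains at most $1$. The *filler type* of $i$ consists of these rounded probabilities and her set of heavy boxes. The number of filler types is bounded independently of $\gamma$ and $\theta$.

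**Colors.** Give all items outside $H$ color $0$. Initially, color an item $g\in H$ by the index of its set $T_t$ and by $\{c:\pi_c(g)\ge\gamma\}$. Each color is then contained in, or disjoint from, each $H_a$. We identify a color with its set of items.

We refine this coloring for $a=1,2,\dots$ in turn. Let $D_a$ bound the number of colors before step $a$, and put $\eta_a=1/(100kD_a)$. The *$a$-type* of agent $i$ consists of her filler type and the set of pairs $(c,\kappa)$ such that:

- $c$ is a side of box $a$;
- $\kappa$ is a current color disjoint from $H_a$;
- $|S_c^i\cap\kappa|\ge\eta_ax_a$.

Step $a$ refines the coloring as follows. For each side $c$ of box $a$ and each $a$-type, record whether at least $\gamma|\Gamma|$ agents of that type have $g\in S_c^i$.

A color disjoint from $H_a$ is not split at step $a$ or later. The final number of colors is at most a constant $D$ independent of $\gamma$ and $\theta$. Put $\eta=1/(200kD)$.

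**The Reference Agent.** For a candidate $i^*\in\Gamma$, let $\Gamma_a$ be the set of agents with her $a$-type. Put $y_{c,\kappa}=|S_c^{i^*}\cap\kappa|$. For a sufficiently small constant $\beta>0$, independent of $\gamma$ and $\theta$, we can choose $i^*$ so that:

- **(A1)** Each $\Gamma_a$ has at least $\beta|\Gamma|$ agents. For each side $c$ of $a$ and each color $\kappa$, at least $\beta|\Gamma|$ agents of $\Gamma_a$ have $|S_c^i\cap\kappa|\ge y_{c,\kappa}$.
- **(A2)** She satisfies (U2) for each side of box $a$ and each color contained in $H_a$.

Indeed, each condition in (A1) excludes fewer than $\beta|\Gamma|$ agents of each type, and (A2) excludes $o(|\Gamma|)$ agents. From now on, heavy and light refer to $i^*$.

A color $\kappa$ is *public* for a side $c$ of box $a$ if each of its items lies in $S_c^i$ for at least $\gamma|\Gamma|$ agents of $\Gamma_a$. Otherwise, by construction, none of its items does, and $\kappa$ is *private* for $c$. Color $0$ is always private.

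Call $\kappa$ *abundant* for $c$ in either of two cases:

- $\kappa\cap H_a=\emptyset$ and $y_{c,\kappa}\ge\eta_ax_a$;
- $\kappa\subseteq H_a$ and $y_{c,\kappa}\ge2\eta x_a$.

The definition of types handles the first case, and (U2) with (A2) handles the second, giving

$$|S_c^i\cap\kappa|\ge\eta x_a\quad\text{for all but }o(|\Gamma|)\text{ agents of }\Gamma_a,\text{ if }\kappa\text{ is abundant}.\tag{5}$$

Exclude the exceptions from $\Gamma_a$ whenever we select an agent below. At most $D_a$ colors are disjoint from $H_a$, so

$$\sum_{\kappa\text{ not abundant}}y_{c,\kappa}\le x_a/(50k).\tag{6}$$

### A.3 Common Filler Bundles

For each light small box $a$, create $\lfloor(1+\varepsilon)x_a\rfloor$ empty sets. Independently for each chain, draw an ordering with the probabilities in the filler type of $i^*$. With the remaining probability, leave the chain unused. Send the items in the interval of box $a$ to distinct sets of that box, uniformly at random.

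Finally, put each item outside $H$ into a reserve $R$ independently with probability $\varepsilon$, and delete it from these sets. The sets are disjoint and feasible.

Let $W$ be one of the sets for box $a$, and let $i$ have the filler type of $i^*$. Then $u_i(W)$ is a sum of independent terms in $[0,\theta]$, with mean at least $s_a-11\varepsilon$. Say that $i$ *likes* $W$ if $u_i(W)\ge s_a-12\varepsilon$. By Chebyshev's inequality, this fails with probability $O(\theta/\varepsilon^2)$.

Also, if $|S_c^i\setminus H|\ge\theta^{-1/2}$, then $R$ contains at least an $\varepsilon/2$ fraction of $S_c^i\setminus H$, except with probability $O(\sqrt\theta)$.

By Markov's inequality, we can fix an outcome with two properties:

- Each light small box has at least $x_a$ sets that are each liked by all but $\sqrt\theta\,|\Gamma|$ agents of this filler type.
- The statement about $R$ holds for all sides of all but $O(\sqrt\theta)|\Gamma|$ agents. We exclude these agents from selection.

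Keep $x_a^{i^*}$ of the sets just described for each light small box, one for each bundle to be formed.

Call an item of $S_c^i$ *reachable* if it lies in $H\cup R$, or if $|S_c^i\setminus H|<\theta^{-1/2}$. For every non-excluded agent, at least an $\varepsilon/2$ fraction of each $S_c^i\cap\kappa$ is reachable.

We will take only reachable items. In Section A.4 we verify that at most $\omega'=\lceil\omega\,\theta^{-1/2}/\eta\rceil$ of them lie outside $H\cup R$. Those items are removed from the sets $W$, which reduces each $u_i(W)$ by at most $\omega'\theta\le\varepsilon$.

To obtain (R4), first process the kept sets $W$ in turn. If an unfinished agent of $N$ values $W$ at $\omega'+1$ or more, shrink $W$ to an inclusion-minimal set with this property. Give it to such an agent, and declare her finished. Her bundle stays acceptable after losing $\omega'$ items. Every agent not finished in this step values each resulting set at less than $\omega'+2$.

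### A.4 Forming the Bundles

For each light box $a$, we form $x_a^{i^*}$ transversals, each from the box of a new agent in $\Gamma_a$. On side $c$, exactly $y_{c,\kappa}$ of the chosen items will have color $\kappa$. We call these numbers the *requirements*. For a small box, the chosen agent must also like the corresponding set $W$.

For each heavy box $a$, we instead form $x_a^{i^*}$ bundles of $K=\lceil2/(\lambda\gamma)\rceil$ items. The filler $Z_a^{i^*}$ has more than $\varepsilon x_a^{i^*}/\theta$ items in $H$. We therefore fix a nonzero color $\kappa_a$ containing at least $\varepsilon x_a^{i^*}/(\theta D)$ of them, and take all these bundles from $Z_a^{i^*}\cap\kappa_a$.

The total requirement for a nonzero color, including heavy boxes, is at most the number of its items in the boxes and fillers of $i^*$. Hence each such color always has at least as many unused items as its remaining requirement.

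We divide the work into the following tasks:

- a *heavy task* of size $Kx_a$ for each heavy box;
- a *rare task* of size $y_{c,\kappa}$ for each side $c$ of a light box and each private, non-abundant color $\kappa$;
- a *main task* of size $x_a$ for each light box.

Execute the tasks in nondecreasing order of size, with rare tasks first in case of ties. Throughout a task of size $t$, at most $\omega t$ items have been used by tasks. Here $\omega$ is $k$ times a bound on the number of tasks, so it is independent of $\gamma$ and $\theta$.

**Claim.** *During a rare or main task of a light box $a$, let $\kappa$ be private and abundant for one of its sides $c$. All but $(O(\sqrt\theta)+o(1))|\Gamma|$ agents of $\Gamma_a$ have an unused reachable item in $S_c^i\cap\kappa$.*

*Proof.* Let $Y$ be the set of used items of color $\kappa$, so $|Y|\le\omega x_a$. Since $\kappa$ is private, the average of $|S_c^i\cap Y|$ over $\Gamma_a$ is at most $\gamma\omega x_a/\beta$. By (U2), almost all agents are within $o(x_a)$ of this average. For small $\gamma$, this is less than the $\varepsilon\eta x_a/2$ reachable items guaranteed by (5). ∎

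**Heavy Tasks.** For small $\theta$, more than $Kx_a$ items of $Z_a^{i^*}\cap\kappa_a$ remain unused throughout the task. The filler is a union of at most $x_a$ feasible bundles, so one of these contains $K$ unused items of color $\kappa_a$.

In one of the sets $G$ and $\Gamma$, each of these $K$ items is worth at least $\lambda$ to a $\gamma$ fraction of the agents. By averaging, a $\gamma/2$ fraction of that set values at least $\gamma K/2\ge1/\lambda$ of them this highly. Give the bundle to a new agent among these.

**Rare Tasks.** The task for $(c,\kappa)$ forms $y=y_{c,\kappa}$ transversals, one at a time. Each has color $\kappa$ on side $c$ and abundant colors on the other sides.

By (A1), at least $(\beta-O(\sqrt\theta)-o(1))|\Gamma|$ agents of $\Gamma_a$ have at least $y$ items in $S_c^i\cap\kappa$, of which at least $\varepsilon y/2$ are reachable. At most $\omega y$ items are used, and $\kappa$ is private. Hence only $O(\gamma)|\Gamma|$ of these agents have no unused reachable item in this set.

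By (6), the rare tasks of box $a$ form at most $x_a/50$ transversals altogether. So each other side $c'$ has an abundant color $\kappa'$ whose remaining requirement is at least $x_a/(2D)$.

If $\kappa'$ is private, the Claim applies. If it is public, apply (U2) to a set of $\lceil x_a/(2D)\rceil$ unused items of color $\kappa'$. Almost every agent has one of them in $S_{c'}^i$.

All exceptions, including agents already selected and agents who do not like the relevant set $W$, number fewer than $\beta|\Gamma|$. A suitable agent therefore exists.

**Main Tasks.** At this point, $X\ge x_a/2$ transversals of box $a$ remain to be formed. Every remaining requirement concerns a public or an abundant color.

For each side, make a list of $X$ *symbols*. For the public requirements, choose distinct unused items of the required colors and mark them as used. For each unit of private requirement, list a placeholder of that color.

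Associate with an item $g$ in list $c$ the set $\{i\in\Gamma_a:g\in S_c^i\}$, and with a placeholder the set $\Gamma_a$. Each such set has at least $\gamma|\Gamma|$ agents. Call a tuple with one symbol from each list *popular* if its sets have at least $\tau|\Gamma|$ agents in common, where $\tau=(\gamma/2)^k$.

For every symbol, only a fraction $\xi=o(1)$ of the tuples containing it are unpopular. To see this, start with its set of agents and add a random symbol from each other list in turn. Suppose that the current intersection $A$ has at least $\tau|\Gamma|$ agents. By (U1), all but $o(x_a)$ public items $g$ in the next list $c$ satisfy $\pi_c^A(g)\ge\gamma/2$. Placeholders do not change $A$.

The lists can therefore be partitioned into popular tuples. We include the short argument for this degree condition (cf. [3]). Let $r$ be the number of lists. If $r\le1$ or $\xi X^{r-1}<1$, all tuples are popular. Otherwise $X$ is large, and we take a partition with the fewest unpopular tuples.

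Suppose that $P_0$ is unpopular. Choose tuples $P_1,\dots,P_{r-1}$ of the partition independently and uniformly. Form $r$ new tuples, the $j$-th of which takes its $\ell$-th symbol from $P_{(j+\ell)\bmod r}$. Each new tuple has one symbol of $P_0$ and independent uniform symbols elsewhere. With probability at least $1-r^2/X-r\xi>0$, the old tuples are distinct and all new tuples are popular. This contradicts minimality.

Now process the popular tuples one at a time. Among the $\tau|\Gamma|$ agents common to a tuple, choose a new agent who likes the relevant set $W$ and has an unused reachable item for every placeholder. By the Claim, only $(O(\sqrt\theta)+o(1))|\Gamma|<\tau|\Gamma|$ agents are ruled out. Replace the placeholders by her items.

**Conclusion.** An item outside $H\cup R$ is taken only from an agent with $|S_c^i\setminus H|<\theta^{-1/2}$. By (5) and the choice of agents in rare tasks, this happens only in tasks of size at most $\theta^{-1/2}/\eta$. Thus at most $\omega'$ such items are taken, as promised.

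An agent who holds a transversal of a light small box also receives the corresponding set $W$. By Lemmas 1(b) and 4, she obtains an acceptable bundle. The only exception occurs when $W$ was given away in Section A.3. Its recipient then accounts for this bundle, and the agent chosen by the task stays unfinished and receives nothing. Together with the heavy tasks, this proves (R1). The stray boxes give (R2).

Let $U$ consist of all items used by tasks and all kept sets $W$, after shrinking. Colors refine the blocks, and the sets $W$ contain no tight item. The use of each block is therefore at most the number of its items in the small boxes, small-box fillers and strays of $i^*$. This proves (R3).

Finally, $U$ consists of $O(\delta n)$ individual items and $O(\delta n)$ sets that are each worth $O(1)$ to every unfinished agent. This proves (R4) and completes the proof of Lemma 7. ∎
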